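# The Price of Private Momentum in Distributed Accelerated Proximal Algorithms with Variance Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

In the distributed method Sync-AcPSVRG, workers average their iterates but never exchange their momentum vectors. We ask how much acceleration such private momentum provides when the data are partitioned arbitrarily. For smooth convex losses, we prove that the error after $S$ epochs is $O(S^{-3/2})$. If the momenta are also averaged every $K$ epochs, the error is $O(\min\{K,\sqrt S\}/S^2)$. A lower bound matches this rate up to a factor $\sqrt{\log S}$. It covers every constant step size up to $1/L$, every constant epoch length and every admissible sequence of momentum weights, already for two workers in dimension five. Thus private momentum accelerates, its exponent is $3/2$, and the full rate $S^{-2}$ requires $K=O(1)$. With a separable regularizer, such as the $\ell_1$ norm, private momentum gives $O(S^{-4/3})$. For condition number $\kappa$, the smooth and separable results yield $O(\kappa^{2/3}\log(1/\varepsilon))$ and $O(\kappa^{3/4}\log(1/\varepsilon))$ communication rounds.

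## 1 Introduction

We study the composite problem

$$\min_{x\in\mathbb R^d}F(x)=h(x)+f(x),\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x), \tag{1}$$

where the smooth convex losses $f_i$ are divided among $p$ workers. The convex regularizer $h$ is accessed through

$$\mathrm{Prox}_{\eta,h}(y)=\operatorname{argmin}_x\Big\{h(x)+\frac1{2\eta}\|x-y\|^2\Big\}.$$

The manuscript [1] proposes Sync-AcPSVRG for this problem. Each worker runs an epoch of variance-reduced steps with a momentum vector $z$, and the master averages the resulting iterates. The pseudocode resets $z$ in every epoch. The argument for an $O(1/S^2)$ rate, however, carries $z$ from one epoch to the next [1, Theorem 6.2]. Since the synchronous method never transmits $z$, carrying it over leaves each worker with its own momentum for the entire run.

*Does momentum that is never communicated accelerate the method, and how often must it be averaged to obtain the full accelerated rate?*

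We answer both parts for smooth problems, without assuming any similarity between the workers' data.

## 2 Backgrounds

SVRG and its proximal version [2, 3] correct stochastic gradients using a full gradient at a snapshot. Katyusha [4] accelerates them by pulling the query point toward the snapshot. MiG and ASVRG [5, 6] do so with one momentum weight, as in [1]. For partitioned data, distributed SVRG and FedLin have been analyzed without momentum [7, 8].

Analyses of local methods with momentum usually keep the momentum synchronized. Yu, Jin and Yang [9] average it together with the iterates, as does FedAc [10]. Khaled et al. [11] obtain acceleration by placing it on the server. ProxSkip [12] accelerates communication by a different mechanism, based on control variates.

The closest works are those that relax synchronization. SlowMo [13] compares resetting, retaining and averaging local buffers experimentally. DES-LOC [14] synchronizes optimizer states less often than parameters, with guarantees of the unaccelerated, nonconvex type. We know of no accelerated guarantee for permanently private momentum on arbitrary partitions, and of no matching bounds in terms of the averaging period.

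Distributed Nesterov acceleration with a common momentum attains $O(1/S^2)$. Our results measure how much of that rate survives when the momentum stays local.

## 3 Our Approaches

Let $T$ be the product of the step size and the epoch length. Our contributions are the following.

1. **Acceleration with private momentum.** For $h=0$, the single-machine accelerated bound survives whenever $LT\lesssim S^{-1/2}$. The momenta need not stay close to one another. Their disagreement is paired with increments of the local gradients, and these increments can be summed by parts.

2. **Periodic averaging and regularizers.** The same bound holds for any $h$ when $LT\lesssim1/K$, and for separable $h$ without averaging when $LT\lesssim S^{-2/3}$.

3. **A matching lower bound for smooth problems.** We construct workers whose momenta steer around the curvature of their own losses. This removes the damping supplied by Nesterov's look-ahead. The snapshots then follow a heavy-ball recursion along a spiral that expands by a factor $1+\Omega(L^2T^2)$ per epoch.

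The one-step estimate below is the standard one from [4–6]. Cycling examples for heavy ball are due to Lessard, Recht and Packard [15], and our spiral is inspired by the planar cycles of Goujaud, Taylor and Dieuleveut [16]. One-sided Huber terms that switch at chosen iterations appear in lower bounds for gradient descent; see [17] and the works discussed there.

## 4 Algorithm Overview

On one machine, an epoch with snapshot $\tilde x$, weight $\beta$ and step size $\eta$ performs

$$\begin{aligned}
x_k&=\tilde x+\beta(z_k-\tilde x),\qquad \Delta_k=\nabla f_{i_k}(x_k)-\nabla f_{i_k}(\tilde x),\\
z_{k+1}&=\mathrm{Prox}_{\eta/\beta,h}\Big(z_k-\frac\eta\beta\big(\Delta_k+\nabla f(\tilde x)\big)\Big).
\end{aligned}\tag{2}$$

Following the analysis in [1, equation (40)], the epoch returns the mean of $x_1,\dots,x_m$.

If $h=0$, then $x_{k+1}=x_k-\eta(\Delta_k+\nabla f(\tilde x))$. Resetting $z_0=\tilde x$ in every epoch therefore removes $\beta$ from the method altogether. In the smooth case, any effect of momentum must come from carrying $z$ across epochs.

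## 5 Distributed Algorithms

Let $\Omega_1,\dots,\Omega_p$ be any partition of the data into nonempty sets. Write $f^l$ for the mean loss on $\Omega_l$, and put $\operatorname{avg}_lX_l=\sum_l(|\Omega_l|/n)X_l$.

**Algorithm 1** Sync-AcPSVRG with retained momentum

**Input:** $\tilde x^0\in\operatorname{dom}h$, parameters $(\eta_s,m_s,\beta_s)$, and $K\in\{1,2,\dots,\infty\}$. Set $z_l=\tilde x^0$ for all $l$.

For $s=1,\dots,S$:

1. The master assembles and broadcasts $\nabla f(\tilde x^{s-1})$.
2. Worker $l$ performs $m_s$ steps of (2) from $z_{l,0}=z_l$, with snapshot $\tilde x^{s-1}$ and independent uniform indices from $\Omega_l$.
3. It keeps $z_l\leftarrow z_{l,m_s}$ and sends $\tilde x_l^s=\frac1{m_s}\sum_{k=1}^{m_s}x_{l,k}$.
4. The master broadcasts $\tilde x^s=\operatorname{avg}_l\tilde x_l^s$.
5. If $K$ divides $s$, every $z_l$ is replaced by $\operatorname{avg}_lz_l$.

**Output:** $\tilde x^S$.

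An epoch uses two communication rounds. The case $K=\infty$, in which step 5 never occurs, is *private momentum*.

## 6 Convergence Analysis

**Assumption 1 (Smoothness).** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2 (Convexity).** Every $f_i$ is convex, $h$ is proper, closed and convex, and $F$ has a minimizer $x^*$ with $\|\tilde x^0-x^*\|\le R$.

We call $h$ *separable* if it is a sum of functions of single coordinates. The symbol $\lesssim$ hides absolute constants. For families of random vectors indexed by workers, define

$$(X,Y)=\mathbb E\operatorname{avg}_l\langle X_l,Y_l\rangle,\qquad [\![X]\!]^2=(X,X).$$

Let $E_s=\mathbb E[F(\tilde x^s)-F(x^*)]$, and let $Z_s=[\![z-x^*]\!]^2$ after step 5 of epoch $s$. We also use

$$G_l^s=\nabla f^l(\tilde x^s)-\nabla f^l(x^*),\qquad \xi_l^s=\frac{\tilde x_l^s-\tilde x^s}{\beta_s},$$

$$D_s=\frac1L[\![G^s-G^{s-1}]\!]^2+\frac1{Lm_s}\sum_{k=0}^{m_s-1}[\![\Delta_k^s]\!]^2.$$

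Recall that a convex $L$-smooth function $\psi$ satisfies

$$\psi(y)\ge\psi(x)+\langle\nabla\psi(x),y-x\rangle+\frac1{2L}\|\nabla\psi(y)-\nabla\psi(x)\|^2. \tag{3}$$

Applying this to each $f^l$ and using $-\nabla f(x^*)\in\partial h(x^*)$ gives $[\![G^s]\!]^2\le2LE_s$.

**Lemma 6.1.** *Under Assumptions 1–2, if $0<\beta_s\le1/2$ and $\eta_sL\le1/8$, then*

$$E_s+\frac{\beta_s^2}{2\eta_sm_s}(Z_s-Z_{s-1})+\frac{D_s}{20}\le(1-\beta_s)E_{s-1}-\beta_s\,(G^s-G^{s-1},\xi^s).$$

*Proof.* See Section 9. □

**Theorem 6.2.** *There is an absolute constant $c>0$ with the following property. Under Assumptions 1–2, let $\beta_s=2/(s+3)$ and $\eta_sm_s=T$ for all $s\le S$. Suppose that one of these conditions holds:*

- *(a) $LT\le c/\min\{K,S\}$;*
- *(b) $h=0$ and $LT\le cS^{-1/2}$;*
- *(c) $h$ is separable and $LT\le cS^{-2/3}$.*

*Then*

$$E_S\le\frac{18E_0+4R^2/T}{(S+3)^2}. \tag{4}$$

*In (b) and (c), $K$ is arbitrary and may be infinite.*

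*Proof.* Take $c\le1/8$ and put

$$\lambda=LT,\qquad A_s=\frac{T(s+3)^2}4,\qquad B_s=\frac{T(s+3)}2.$$

Then $A_s=T/\beta_s^2$, $B_s=\beta_sA_s$, $B_s^2=TA_s$ and $(1-\beta_s)A_s\le A_{s-1}$. Multiplying Lemma 6.1 by $A_s$ and summing gives

$$\Phi_t:=A_tE_t+\frac{Z_t}2+\frac1{20}\sum_{s=1}^tA_sD_s\le\Phi_0+\mathcal E_t(\xi),$$

where

$$\mathcal E_t(\chi)=-\sum_{s=1}^tB_s\,(G^s-G^{s-1},\chi^s).$$

Let $M=\max_{0\le t\le S}\Phi_t$. It suffices to show $\mathcal E_t(\xi)\le M/2$ for every $t\le S$. Indeed, this gives $A_SE_S\le M\le2\Phi_0$, which implies (4).

Set $r_s=B_s\sqrt{LD_s}$. The definitions give

$$\sum_{s\le S}r_s^2\le20\lambda M,\qquad B_s[\![G^s-G^{s-1}]\!]\le r_s,\qquad B_s[\![G^s]\!]\le\sqrt{2\lambda M}. \tag{5}$$

Call $z-\operatorname{avg}z$ the *disagreement*. Its mean over the inner iterates $k=1,\dots,m_s$ of epoch $s$ is $\xi^s$. We have

$$[\![z-\operatorname{avg}z]\!]^2=\tfrac12\,\mathbb E\operatorname{avg}_{l,l'}\|z_l-z_{l'}\|^2, \tag{6}$$

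so a common proximal mapping cannot increase its norm. An inner step therefore increases this norm by at most $(\eta_s/\beta_s)[\![\Delta_k^s]\!]$. By Cauchy–Schwarz, these amounts sum to at most $r_s$ over epoch $s$.

Consequently, $[\![\xi^s]\!]$ is at most the sum of $r_j$ over the epochs $j\le s$ since the last averaging. In particular, every disagreement up to the end of epoch $s$ has norm at most $\sqrt{20s\lambda M}$.

*Case (a).* Split the epochs into blocks between successive averagings. Then

$$\mathcal E_t(\xi)\le\sum_{\text{blocks }I}\Big(\sum_{s\in I}r_s\Big)^2\le20\min\{K,S\}\lambda M,$$

which is at most $M/2$ for small $c$.

*Summation by parts.* Consider any sequence with $\chi^0=0$ and $[\![\chi^s]\!]\le\sqrt{20s\lambda M}$. Since $B_{s+1}-B_s=B_s/(s+3)$,

$$\mathcal E_t(\chi)=-B_t(G^t,\chi^t)+\sum_{s=0}^{t-1}\Big(G^s,\;B_{s+1}(\chi^{s+1}-\chi^s)+\frac{B_s}{s+3}\chi^s\Big).$$

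Using (5), $B_{s+1}\le2B_s$ and $\sum_{s<t}\sqrt s/(s+3)\le2\sqrt t$, we obtain

$$\mathcal E_t(\chi)\lesssim\lambda\sqrt S\,M+\sqrt{\lambda M}\sum_{s=0}^{t-1}[\![\chi^{s+1}-\chi^s]\!]. \tag{7}$$

*Case (b).* When $h=0$, the disagreement follows a path of length at most $r_s$ during epoch $s$. By convexity, the distances from $\xi^s$ to the two ends of this path sum to at most $r_s$. An averaging causes a jump no longer than the path traveled since the preceding averaging. With $\xi^0=0$, it follows that

$$\sum_{s<t}[\![\xi^{s+1}-\xi^s]\!]\le2\sum_{s\le t}r_s\lesssim\sqrt{S\lambda M}.$$

Now (7) gives $\mathcal E_t(\xi)\lesssim\lambda\sqrt S\,M\le cM$, as required.

*Case (c).* Divide the first $t$ epochs into $O(\sqrt S)$ consecutive windows $I_j$, each of length at most $\lceil\sqrt S\rceil$. Let $\zeta_j$ and $\zeta_{j+1}$ be the disagreements before and after window $j$. Then $\zeta_1=0$ and $[\![\zeta_j]\!]^2\le2M$. For $\rho_j=\sum_{s\in I_j}r_s$, (5) gives

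$$\sum_j\rho_j\lesssim\sqrt{S\lambda M},\qquad \sum_j\rho_j^2\lesssim\sqrt S\,\lambda M.$$

Represent a disagreement by its array of pairwise differences, with the norm (6). A scalar proximal mapping is nondecreasing and 1-Lipschitz. It therefore multiplies each entry of the array by a number in $[0,1]$, which may depend on the entry and the sample path. Averaging multiplies every entry by zero.

At any time in window $j$, the array thus has the form $\pi\odot\zeta_j+e$, with $[\![e]\!]\le\rho_j$. The entries of $\pi$ decrease from $1$ to final values $\pi_j\ge0$. Put

$$o_j^2=[\![\zeta_j]\!]^2-[\![\pi_j\odot\zeta_j]\!]^2.$$

Since $(1-\pi)^2\le1-\pi_j^2$ entrywise, the disagreement stays within $o_j+\rho_j$ of $\zeta_j$ throughout the window. At its end, $\pi_j\odot\zeta_j=\zeta_{j+1}-e$, so

$$o_j^2\le[\![\zeta_j]\!]^2-[\![\zeta_{j+1}]\!]^2+2\sqrt{2M}\rho_j.$$

Summing and using $\lambda\le1$ gives $\sum_j(o_j+\rho_j)^2\lesssim M\sqrt{S\lambda}$.

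Define $\chi^s=\zeta_j$ for $s\in I_j$. By (5), (7) and Cauchy–Schwarz,

$$\mathcal E_t(\xi-\chi)\le\sum_j\rho_j(o_j+\rho_j)\lesssim\sqrt S\,\lambda^{3/4}M,$$

$$\mathcal E_t(\chi)\lesssim\lambda\sqrt S\,M+\sqrt{\lambda M}\sum_j(o_j+\rho_j)\lesssim\sqrt S\,\lambda^{3/4}M.$$

Since $\sqrt S\,\lambda^{3/4}\le c^{3/4}$, their sum is at most $M/2$ for small $c$. □

**Corollary 6.3.** *Choose the largest $T$ allowed by Theorem 6.2. Then*

$$E_S\lesssim\frac{LR^2\min\{K,S^{1/2}\}}{S^2}\quad(h=0),\qquad
E_S\lesssim\frac{E_0+LR^2\min\{K,S^{2/3}\}}{S^2}\quad(h\text{ separable}).$$

*Suppose also that $F$ is $\mu$-strongly convex, and let $\kappa=\max\{1,L/\mu\}$. Periodically restarting from the current snapshot reduces the expected error by a factor $\varepsilon\le1/2$ within*

$$O\big(\min\{\sqrt{\kappa K},\kappa^{2/3}\}\log(1/\varepsilon)\big)\quad\text{and}\quad O\big(\min\{\sqrt{\kappa K},\kappa^{3/4}\}\log(1/\varepsilon)\big)$$

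*epochs, respectively.*

*Proof.* The first bounds follow from (4), using $E_0\le LR^2/2$ when $h=0$. Under strong convexity, take $R^2=2E_0/\mu$. A run whose length is a sufficiently large multiple of the indicated minimum then halves the expected error. Apply this conditionally to successive runs. A restart sets $z_l=\tilde x$ and needs no exchange of momentum. □

**Remark 6.4.** The epoch lengths may grow, as in [1], provided $\eta_sm_s$ stays fixed. Condition (b) can be written as $\eta_s\lesssim\sqrt{\beta_S}/(Lm_s)$. A rule of this shape, with the delay in place of $m_s$, appears in the asynchronous discussion of [1, Remark 6.4].

## 7 Lower Bound

Call weights $\beta_s\in(0,1]$ *admissible* if they are nonincreasing and

$$\frac{1-\beta_{s+1}}{\beta_{s+1}^2}\le\frac1{\beta_s^2}.$$

This is the telescoping condition used in [1]. It includes constant weights and those of Theorem 6.2. It implies

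$$\theta_s:=\frac{\beta_{s+1}}{\beta_s}\in[1-\beta_s,1],\qquad \frac1{\beta_{s+1}}\le\frac1{\beta_s}+1. \tag{8}$$

We set $\beta_{S+1}=\beta_S$ when needed.

In this section $h=0$, the parameters $\eta$ and $m$ are constant, and $T=\eta m$. Each worker holds one function, so the run is deterministic. Put $\alpha=(m+1)/(2m)\in(1/2,1]$. In terms of the velocities $u_{l,k}=x_{l,k}-\tilde x$, an epoch is

$$\begin{aligned}
u_{l,k+1}&=u_{l,k}-\eta\big(\nabla f_l(\tilde x+u_{l,k})-\nabla f_l(\tilde x)+\nabla f(\tilde x)\big),\\
v&=\operatorname{avg}_l\frac1m\sum_{k=1}^mu_{l,k},\qquad \tilde x^+=\tilde x+v,\qquad u_{l,0}^+=\theta_s(u_{l,m}-\beta_sv).
\end{aligned}\tag{9}$$

In an averaging epoch, the $u_{l,m}$ are averaged before the last assignment.

### 7.1 Workers that avoid their curvature

Identify $\mathbb R^2$ with $\mathbb C$. For a convex $\varphi:\mathbb C\to\mathbb R$ and $\delta\in(0,1)$, consider

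$$f_l(x,y)=\varphi(x+W\iota_ly),\qquad W=\sqrt{1/\delta-1},\qquad \iota_l=e^{2\pi\mathrm il/p}. \tag{10}$$

For $p\ge2$ we have $\sum_l\iota_l=0$. Substitution into (9) shows that snapshots of the form $(x,0)$ and velocities of the form

$$u_l=\big(\delta a+(1-\delta)b,\ \delta W\bar\iota_l(a-b)\big)$$

keep these forms. The argument of $\varphi$ at each worker's query is $x+a$. With $g=\nabla\varphi(x)$, the recursion becomes

$$\begin{aligned}
a_{k+1}&=a_k-\eta\Big(g+\frac{\nabla\varphi(x+a_k)-\nabla\varphi(x)}\delta\Big),\qquad b_{k+1}=b_k-\eta g,\\
v&=\frac1m\sum_{k=1}^m\big(\delta a_k+(1-\delta)b_k\big),\qquad x^+=x+v,\\
a_0^+&=\theta_s(a_m-\beta_sv),\qquad b_0^+=\theta_s(b_m-\beta_sv).
\end{aligned}\tag{11}$$

Averaging replaces both $a_m$ and $b_m$ by $\delta a_m+(1-\delta)b_m$ before the last line. Adding a common linear function of $x$ to the losses simply adds its gradient to $g$. Only $a$ feels the look-ahead, and its weight is only $\delta$.

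**Lemma 7.1.** *There are absolute constants $\sigma,\epsilon_0\in(0,1/6)$ with the following property. Suppose $\eta\le1$, $T\le2000$ and $TK\ge4/\epsilon_0$. There is an $\omega\in[\epsilon_0T/4000,\epsilon_0T/2000]$ such that, with $\nu=\omega^2/T$ and $\delta=4\nu$, the following holds.*

*Given $N\ge1$ consecutive epochs with admissible weights at most $\epsilon_0\omega^2$, there are $x_0,g_0\in\mathbb C$ and a smooth function $\varphi$ satisfying*

$$\nabla\varphi(0)=0,\qquad \tfrac\nu2I\preceq\nabla^2\varphi\preceq2\nu I,\qquad |x_0|+|g_0|\le4e^{-\sigma\omega^2N/2}.$$

*Run (11) from $x=x_0$ and $a=b=0$, using $g=g_0$ in the first epoch and $g=\nabla\varphi(x)$ afterwards. Then $|x+\delta a_k+(1-\delta)b_k|\le5$ throughout, and the final snapshot satisfies $|x_N|\ge1/2$.*

*Proof.* See Section 10. □

### 7.2 The optimal exponent

**Theorem 7.2.** *Let $p\ge2$, $S\ge2$, $K\in\{1,2,\dots,\infty\}$, $m\ge1$ and $0<\eta\le1/L$, and let the weights be admissible. There is a problem in dimension at most five, satisfying Assumptions 1–2 with $h=0$ and $n=p$, on which*

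$$F(\tilde x^S)-F(x^*)\gtrsim\frac{LR^2}{S^2}\min\Big\{K,\sqrt{\frac S{\log S}}\Big\}.$$

*Proof.* By scaling, assume $L=6$ and $R=2$. In particular, $\eta\le1$.

*Step 1: large $T$.* Suppose $T>2000$. Give $\lfloor p/2\rfloor$ workers the loss $x^2/2$ on $\mathbb R$, give the others zero, and start at $1$. Their fraction $\vartheta=\lfloor p/2\rfloor/p$ lies in $[1/3,1/2]$.

Assume an epoch starts with $|u_{l,0}|\le20|\tilde x|$ for all $l$, as the first does. The quadratic workers retain this bound during the epoch. The others have $u_{l,k}=u_{l,0}-k\eta\vartheta\tilde x$. Since $\alpha\vartheta(1-\vartheta)\ge1/9$,

$$|\tilde x^+|\ge(T/9-21)|\tilde x|\ge T|\tilde x|/10.$$

Moreover, $|u_{l,m}|\le6|\tilde x^+|$ and $|v|\le2|\tilde x^+|$, so the assumption holds in the next epoch. The final error is therefore at least $1/6$. From now on, $T\le2000$.

*Step 2: motion on a slope.* Let $H_\gamma$ be the one-sided Huber function, defined by $H_\gamma(0)=0$ and $H_\gamma'(w)=\min\{\gamma,\max\{w,0\}\}$. Put

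$$\Gamma=T\sum_{s=1}^S\min\{s,1/\beta_s\},\qquad \gamma=\min\{1/4,1/(8\Gamma)\}.$$

Consider a coordinate $t$, started at zero, in which every worker's corrected gradient during epoch $s$ is $-\gamma_s$, with $\gamma_s\in[\gamma,2\gamma]$. By (9),

$$v=u_0+\alpha T\gamma_s,\qquad u_m=u_0+T\gamma_s,\qquad 0\le u_0^+\le(1-\beta_s)u_0+2\gamma T.$$

Induction gives $u_m\le4\gamma T\min\{s,1/\beta_s\}$. All queries and snapshots therefore lie in $[0,4\gamma\Gamma]\subset[0,1/2]$. Giving every worker the loss $H_\gamma(1-t)$ produces an error of at least

$$\gamma/4\gtrsim\min\{1,1/\Gamma\}. \tag{12}$$

We record one more property of this motion. The queries in an epoch with snapshot $\tilde t$ lie in $[\tilde t+u_0,\tilde t+u_m]$. Both endpoints are nondecreasing from epoch to epoch, because $v\ge u_0$ and $u_m-v\le T\gamma_s/2\le T\gamma_{s+1}$.

By (8) and $u_m\le2v$, we also have $u_0^+\ge u_m-3\beta_sv$. If $\beta_s\le1/6$, the intervals of epochs $s$ and $s+1$ are thus separated by a gap of length at least

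$$v+u_0^+-u_m\ge v/2\ge T\gamma/4. \tag{13}$$

*Step 3: cases settled by the slope.* If $TK<4/\epsilon_0$, then $\Gamma\le TS^2\lesssim S^2/K$, and (12) proves the theorem.

Otherwise take $\omega\asymp T$ from Lemma 7.1. Let $s_0$ be the first epoch with $\beta_{s_0}\le\epsilon_0\omega^2$, or let $s_0=S$ if there is none. Put $N=S-s_0$. For all $s\le S$,

$$\min\{s,1/\beta_s\}\le\frac1{\epsilon_0\omega^2}+N+1.$$

This follows from $s\le N+1$ if $s_0=1$, and from (8) otherwise.

Let $C_0$ be a large absolute constant. If $N\le C_0\log S/\omega^2$, then

$$\Gamma\lesssim S\min\{TS,(\log S)/T\}\le S^{3/2}\sqrt{\log S},$$

and (12) again proves the theorem.

*Step 4: launching the spiral.* It remains to treat $N>C_0\log S/\omega^2$. In this case $T\gtrsim S^{-1/2}$ and $\gamma\gtrsim S^{-2}$. Apply Lemma 7.1 to epochs $s_0+1,\dots,S$, and define

$$d_0=\frac{\gamma\min\{1,T\}}{100}\gtrsim S^{-3},\qquad e_1=\frac{g_0}{d_0},\qquad e_2=\frac{\nabla\varphi(x_0)-g_0}{d_0}.$$

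The lemma gives $|x_0|+|g_0|\le4S^{-\sigma C_0/2}$. For large $C_0$, this ensures $|e_1|,|e_2|\le d_0$.

Consider the motion from Step 2 with $\gamma_s=\gamma+2d_0$ for $s\le s_0$, with $\gamma_{s_0+1}=\gamma+d_0$, and with $\gamma_s=\gamma$ afterwards. Let $t_1$ and $t_2$ be the midpoints of the gaps following epochs $s_0$ and $s_0+1$. By (13), each gap has length at least $25d_0$.

Add to every loss in (10) the common function

$$\Psi(x,t)=H_\gamma(1-t)+\sum_{j=1}^2H_{d_0}\big(t_j-t-\langle e_j,x\rangle\big).$$

The losses (10) have smoothness constant $2\nu/\delta=1/2$, and $\Psi$ has smoothness constant at most $5$. The resulting losses on $\mathbb C^2\times\mathbb R$ are convex and $6$-smooth. They are minimized at $(0,0,1)$. Start at $(x_0,0,0)$, which is within distance $2$.

Because $\Psi$ is common to all workers, its gradient at the snapshot cancels in (9). We now verify the trajectory by induction over the queries. At a query with $|x|\le5$, we have $|\langle e_j,x\rangle|\le5d_0$. The $j$th added Huber term is therefore affine before its gap and zero after it. Hence $t$ follows the prescribed motion, and the force $g$ in (11) is:

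- zero through epoch $s_0$, so that $x=x_0$ and $a=b=0$;
- $g_0$ in epoch $s_0+1$;
- $\nabla\varphi(x)$ in all later epochs.

Lemma 7.1 keeps every query in $|x|\le5$, closing the induction. Since $\Psi\ge0$, the final error is at least

$$\varphi(x_N)-\varphi(0)\ge\nu/16\gtrsim T\gtrsim S^{-1/2}.$$

This implies the claimed bound. □

**Remark 7.3.** For $K\le\sqrt{S/\log S}$, the optimally tuned worst-case error on smooth problems is $\Theta(KLR^2/S^2)$. For $K\ge\sqrt S$, including $K=\infty$, it is $LR^2S^{-3/2}$ up to a factor $\sqrt{\log S}$. Averaging momentum once every $\sqrt S$ epochs therefore gives the same exponent as never averaging it.

## 8 Conclusion

Retaining private momentum accelerates distributed SVRG on every partition of the data. For smooth convex losses the optimal exponent is $3/2$, and periodic averaging interpolates between this exponent and $2$.

The lower bound concerns Algorithm 1 with constant step size, constant epoch length and admissible weights. The strongly convex results are upper bounds only. For separable regularizers, our results place the exponent between $4/3$ and $3/2$. Whether private momentum accelerates with every convex regularizer remains open.

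## 9 Proof of Lemma 6.1

Fix an epoch and omit its index. Write $\tilde x$ and $x^+$ for its old and new snapshots, and define

$$\phi_l(x)=f^l(x)+\langle\nabla f(\tilde x)-\nabla f^l(\tilde x),x-\tilde x\rangle+f(\tilde x)-f^l(\tilde x).$$

Then $\operatorname{avg}_l\phi_l=f$ and $\phi_l(\tilde x)=f(\tilde x)$.

Fix a worker, and let $\mathbb E_k$ denote expectation over its $k$th sample. The vector $v_k=\Delta_k+\nabla f(\tilde x)$ is unbiased for $\nabla\phi_l(x_k)$, with variance at most $\mathbb E_k\|\Delta_k\|^2$. Put $d_k=x_{k+1}-x_k=\beta(z_{k+1}-z_k)$. Smoothness and Young's inequality give

$$\phi_l(x_{k+1})\le\phi_l(x_k)+\langle v_k,d_k\rangle+\frac{\|v_k-\nabla\phi_l(x_k)\|^2}{8L}+\frac{5L}2\|d_k\|^2.$$

Strong convexity of the proximal subproblem gives

$$\begin{aligned}
\langle v_k,d_k\rangle+\beta h(z_{k+1})+\frac{\|d_k\|^2}{2\eta}\le{}&\beta\langle v_k,x^*-z_k\rangle+\beta h(x^*)\\
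&+\frac{\beta^2}{2\eta}\big(\|z_k-x^*\|^2-\|z_{k+1}-x^*\|^2\big).
\end{aligned}$$

We have $\beta(x^*-z_k)=\beta(x^*-x_k)+(1-\beta)(\tilde x-x_k)$. Use convexity for the first term and apply (3) to each local component for the second. This yields

$$\phi_l(x_k)+\beta\,\mathbb E_k\langle v_k,x^*-z_k\rangle\le\beta\phi_l(x^*)+(1-\beta)f(\tilde x)-\frac{1-\beta}{2L}\mathbb E_k\|\Delta_k\|^2.$$

Combining these estimates with $\beta\le1/2$ and $\eta L\le1/8$, we obtain

$$\begin{aligned}
&\mathbb E\Big[\phi_l(x_{k+1})+\beta h(z_{k+1})+\frac{\|\Delta_k\|^2}{8L}+\frac{3L}2\|d_k\|^2\Big]\\
&\le\mathbb E\Big[(1-\beta)f(\tilde x)+\beta\big(\phi_l(x^*)+h(x^*)\big)+\frac{\beta^2}{2\eta}\big(\|z_k-x^*\|^2-\|z_{k+1}-x^*\|^2\big)\Big].
\end{aligned}\tag{14}$$

Let $P_k=\nabla f^l(x_{k+1})-\nabla f^l(x^+)$. On every sample path, (3) gives

$$\phi_l(x_{k+1})\ge\phi_l(x^+)+\langle\nabla\phi_l(x^+),x_{k+1}-x^+\rangle+\frac{\|P_k\|^2}{2L}. \tag{15}$$

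Also,

$$\|G_l^s-G_l^{s-1}\|\le\|P_k\|+L\|d_k\|+\|\mathbb E_k\Delta_k\|.$$

Since $2+2/3+16\le20$, Cauchy–Schwarz and Jensen's inequality imply

$$\frac{\mathbb E\|G_l^s-G_l^{s-1}\|^2}{20L}\le\mathbb E\Big[\frac{\|P_k\|^2}{2L}+\frac{3L}2\|d_k\|^2+\frac{\|\Delta_k\|^2}{16L}\Big]. \tag{16}$$

Insert (15) into (14) and average over $k$ and $l$. By (16), the squared terms on the left total at least $D_s/20$. Since $\nabla\phi_l(x^+)=G_l^s-G_l^{s-1}+\nabla f(\tilde x)$ and $\operatorname{avg}_l\xi_l^s=0$, the inner products total $\beta(G^s-G^{s-1},\xi^s)$.

Finally, convexity gives

$$h(x^+)\le(1-\beta)h(\tilde x)+\beta\operatorname{avg}_l\frac1m\sum_{k=1}^mh(z_{l,k}).$$

The distances in (14) telescope, and averaging the momenta cannot increase $[\![z-x^*]\!]^2$. Subtracting $F(x^*)$ proves the lemma. □

## 10 Proof of Lemma 7.1

Fix a large integer $Q$, put $\sigma=Q^{-2}$, and then choose $\epsilon_0$ so that $\epsilon_0/\sigma$ is sufficiently small. In this section, implicit constants are independent of $Q$ and $\epsilon_0$.

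Choose $\omega=2\pi Q/P$ in the required interval, with $P>Q$ and $P\equiv1\pmod Q$. This is possible because successive values have ratio at most two. The hypotheses give

$$\omega\le\epsilon_0,\qquad \delta\le\epsilon_0\omega,\qquad \delta/K\le\epsilon_0\omega^2. \tag{17}$$

For every integer $J\ge1$,

$$d_J:=\operatorname{dist}(J\omega,2\pi\mathbb Z)+\sigma\omega^2J\ge\omega/Q. \tag{18}$$

Indeed, the first term is at least $2\pi/P=\omega/Q$ unless $P$ divides $J$. In that case the second is at least $2\pi\omega/Q$.

We first prescribe trial values for $a$, then construct $\varphi$, and finally make the two consistent by a fixed point argument.

**Step 1: a trial trajectory.** Let $q=(\omega-\mathrm i\sigma\omega^2)^2$ and consider

$$\mathcal M=\begin{pmatrix}1-\alpha q&1\\-q&1\end{pmatrix}.$$

Its eigenvalues are $1+w$, where $w^2+\alpha qw+q=0$. Expanding the roots shows that they equal $\Lambda_\pm+O(\omega^3)$, where

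$$\Lambda_\pm=\exp\Big(\pm\mathrm i\omega+\Big(\frac{1-\alpha}2\pm\sigma\Big)\omega^2\Big).$$

The corresponding eigenvectors are $(1,w_\pm)$, with $w_\pm=\pm\mathrm i\omega+O(\omega^2)$.

Number the epochs $j=0,\dots,N-1$. Let $x_j$ and $b^j$ be the values of $x$ and $b$ after $j$ epochs. For $j\ge1$, write

$$(x_j,b^j)=\zeta_j^+(1,w_+)+\zeta_j^-(1,w_-),\qquad X_j=|\zeta_j^+|.$$

Set $x_0=X_0=1$ and $b^0=0$. We will rescale at the end.

Choose arbitrary $y_j,y_j'$ in the closed complex unit disc. Define a trial trajectory using the equations for $x$ and $b$ in (11), with forces

$$g_0=-w_+/T,\qquad g_j=qx_j/T\quad(j\ge1).$$

In these equations, replace the epoch mean of $a$ by $5\omega X_jy_j$. Replace its final value before any averaging by $5\omega X_jy_j'$.

**Step 2: every trial trajectory is a separated spiral.** The first epoch gives $x_1=1+O(\omega)$ and $b^1=w_++O(\omega^2)$. Thus $\zeta_1^+=1+O(\omega)$ and $\zeta_1^-=O(\omega)$.

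Suppose $j\ge1$ and $|\zeta_j^-|\le X_j$. All velocities in epoch $j$ are then $O(\omega X_j)$. Let $\mathbf 1_j$ indicate that this epoch ends with averaging. By (8) and (11), the update differs from multiplication by $\mathcal M$ by

$$O(\delta\omega X_j)\ \text{in }x,\qquad O\big((\epsilon_0\omega^2+\delta\mathbf 1_j)\omega X_j\big)\ \text{in }b.$$

An error $(e_x,e_b)$ changes $\zeta^\pm$ by $O(|e_x|+|e_b|/\omega)$. Using (17), we obtain

$$\zeta_{j+1}^\pm=\Lambda_\pm\zeta_j^\pm+O(\tau_jX_j),\qquad \tau_j=\epsilon_0\omega^2+\delta\mathbf 1_j. \tag{19}$$

Over any $J$ consecutive epochs,

$$\sum\tau_j\le2\epsilon_0\omega^2J+\epsilon_0\omega. \tag{20}$$

The ratio $\rho_j=\zeta_j^-/\zeta_j^+$ satisfies

$$\rho_{j+1}=e^{-2\mathrm i\omega-2\sigma\omega^2}\rho_j+O(\tau_j). \tag{21}$$

Unroll this recursion and apply (20) to blocks of length $\lceil1/(\sigma\omega^2)\rceil$. This gives $|\rho_j|=O(\epsilon_0/\sigma)$. For small $\epsilon_0/\sigma$, the assumption $|\zeta_j^-|\le X_j$ therefore holds at all times by induction.

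Equations (19) and (20) now imply

$$X_j\ge\tfrac12e^{\sigma\omega^2(j-i)/2}X_i\qquad(0\le i\le j\le N). \tag{22}$$

For separation, take $1\le i<j\le N$ and put $J=j-i$. By (18), the right side of (20) is $O(\epsilon_0d_J/\sigma)$. Also,

$$\big|e^{-2\mathrm i\omega J-2\sigma\omega^2J}-1\big|\le2d_J,$$

so (21) gives $|\rho_j-\rho_i|=O(\epsilon_0d_J/\sigma)$. Since $x_j=\zeta_j^+(1+\rho_j)$, it follows that

$$\frac{x_j}{x_i}=\exp\Big(\mathrm iJ\omega+\Big(\frac{1-\alpha}2+\sigma\Big)\omega^2J+O(\epsilon_0d_J/\sigma)\Big).$$

The exponent has distance at least $d_J/2\ge\omega/(2Q)$ from $2\pi\mathrm i\mathbb Z$. Using $|\log(1+w)|\le2|w|$ for $|w|\le1/2$, both for this ratio and for its reciprocal, we conclude that

$$|x_j-x_i|\ge\frac\omega{4Q}\max\{|x_i|,|x_j|\}. \tag{23}$$

**Step 3: a convex function with the prescribed gradients.** Fix a smooth cutoff $\chi:\mathbb C\to[0,1]$ that equals one near zero and is supported in the unit disc. Put $R_j=\omega|x_j|/(10Q)$ and define

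$$\varphi(x)=\frac\nu2|x|^2+\sum_{j=1}^{N-1}\chi\Big(\frac{x-x_j}{R_j}\Big)\langle g_j-\nu x_j,x-x_j\rangle.$$

By (23), the added terms have disjoint supports, none of which contains zero. Hence $\nabla\varphi(0)=0$ and $\nabla\varphi(x_j)=g_j$ for $1\le j<N$.

Since $|g_j-\nu x_j|\le3\sigma\omega\nu|x_j|$, each added term has Hessian norm

$$O\big(|g_j-\nu x_j|/R_j\big)=O(\nu/Q).$$

For large $Q$, this proves $\frac\nu2I\preceq\nabla^2\varphi\preceq2\nu I$.

**Step 4: consistency.** Run the equations for $a$ in (11), starting from zero and using this $\varphi$ with the trial values of $x,b,v,g$. Because $\eta\le1$ and $\frac18I\preceq\nabla^2\varphi/\delta\preceq\frac12I$,

$$|a_{k+1}|\le(1-\eta/8)|a_k|+\eta|g_j|.$$

In the first epoch this gives $|a_k|\le|w_+|\le2\omega$. In later epochs it gives $|a_k|\le\max\{|a_0|,8|g_j|\}$, where $8|g_j|\le\omega X_j$ by (17).

Averaging takes a convex combination with $b_m$, whose modulus is at most $2\omega X_j$. The last assignment in (11) adds at most $O(\epsilon_0\omega^3X_j)$ to $|a|$. By (22), every value of $a$ in epoch $j$ therefore satisfies

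$$|a|\le2\omega\max_{i\le j}X_i+O(\epsilon_0\omega^3)\sum_{i\le j}X_i\le\big(4+O(\epsilon_0/\sigma)\big)\omega X_j\le5\omega X_j.$$

Divide the computed epoch means and final values of $a$, before averaging, by $5\omega X_j$. This maps the trial parameters $(y_j,y_j')_{j<N}$ back into the same product of closed unit discs. The map is continuous, since the trial trajectory and $\nabla\varphi$ depend continuously on these parameters. Brouwer's theorem gives a fixed point. At that point the trial trajectory is an exact run of (11).

Finally, divide all vectors by $X_N$ and replace $\varphi(x)$ by $X_N^{-2}\varphi(X_Nx)$. This preserves the recursion and the Hessian bounds. The new final snapshot has modulus $|1+\rho_N|\ge1/2$. By (22) and the velocity bounds, every query has $x$-coordinate of modulus at most $5$. Moreover,

$$|x_0|+|g_0|\le\frac{1+2\omega/T}{X_N}\le4e^{-\sigma\omega^2N/2}.\qquad\square$$
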